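\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Span}{span}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf Limit equilibria and their stability in heterogeneous
routing games under almost every toll}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the users of a transportation network evaluate congestion differently, several Wardrop equilibria may coexist. One would like to know which of them are approached by fixed points of the logit dynamics as the noise vanishes, and which of these are stable. Cianfanelli, Como and Toso answered both questions for strict equilibria, and conjectured that each connected component of equilibria contains exactly one such limit. For any network, any $\mc C^1$ population-specific delays and any positive toll sensitivities, we prove the conjecture for almost every vector of constant link tolls common to all users. The equilibria then form an odd number of disjoint polytopes, and the limit in each one maximizes a weighted entropy. If the delays are also piecewise smooth, then for almost every toll a limit is locally stable at small noise if and only if an explicit matrix has no eigenvalue with negative real part. Exceptional tolls must be allowed: the conjecture fails in both directions for affine delays, and for $\mc C^1$ delays the limits in one component can form a copy of any non-empty compact subset of the line.
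\end{abstract}

\section{Introduction}
Routing games describe how the choices of selfish drivers produce congestion \cite{wardrop}. Drivers who rely on different information, or who value time differently, assign different costs to the same road. Such situations are modeled by \emph{heterogeneous routing games}, in which each population has its own delay functions \cite{dafermos}. These games generally have no potential, and they can have several equilibria with different link flows \cite{konishi,milchtaich}.

A prediction then requires a model of how users revise their routes. A standard one is the logit dynamics, a noisy version of best response \cite{sandholm}. The accumulation points of its fixed points as the noise vanishes are called \emph{limit equilibria}. Cianfanelli, Como and Toso \cite[Theorem 1]{cct} proved that they form a non-empty compact set of Wardrop equilibria, and that each strict equilibrium is a limit of asymptotically stable fixed points. They asked for a characterization of the limit equilibria and of the stable ones, and conjectured that each connected component of Wardrop equilibria contains exactly one limit equilibrium.

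Strictness means in particular that no population splits its traffic, which is a strong requirement in a congested network. The result on strict equilibria was extended to general population games in \cite{cc23}. Global stability is known for series compositions of parallel networks \cite{cc19} and for monotone separable games \cite{cc23}. Local results cover interior evolutionarily stable states \cite[Theorem 8.4.6]{sandholm} and nondegenerate mixed equilibria in various classes of games \cite{hopkins,benaim}. These local results concern isolated equilibria, whereas equilibrium route flows often come in continua that persist when link costs are perturbed.

In this work we answer both questions of \cite{cct} outside a null set of tolls. The network, the throughputs and the $\mc C^1$ delays are fixed arbitrarily. Only one number per link is varied, a constant toll charged to everybody. First, we extend the theorem on strict equilibria to a class of \emph{regular} equilibria, in which populations may split and route flows need not be isolated. Second, we prove that for almost every toll all equilibria are regular. This identifies all the limit equilibria and proves the conjecture for those tolls. For piecewise smooth delays and almost every toll, we also obtain a necessary and sufficient condition for local stability. Third, we show that the conjecture is false without a restriction of this kind.

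Section \ref{sec:model} presents the model and a motivating example. Section \ref{sec:results} states the results and relates them to earlier work, and Section \ref{sec:conclusion} discusses what remains open. The proofs are in the appendices.

\subsection*{Notation}
We write $I$ for the identity, $\ri\mc X$ for the relative interior of a convex set $\mc X$, and $\dd g$ for the derivative of a map $g$. Eigenvalues are counted with algebraic multiplicity. ``Null'' and ``almost every'' refer to the Lebesgue measure of the affine space under consideration. A quantity is $O(\eta^\infty)$ if it is $O(\eta^m)$ for every $m$ as $\eta\to0^+$.

\section{Model}\label{sec:model}
We use the model of \cite{cct}, with the tolls written explicitly.

\subsection{Heterogeneous routing games}
Let $\mc G=(\mc N,\mc E)$ be a finite directed multigraph and $\mc P$ a finite set of populations. Population $p$ has throughput $v_p>0$ and a non-empty finite set $\mc R_p$ of routes joining its origin to its destination. Let $a_r\in\{0,1\}^{\mc E}$ be the incidence vector of route $r$, and $A^p$ the matrix with columns $a_r$, $r\in\mc R_p$. The set of route flows is
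\[
\mc Z=\prod_{p}\Big\{z^p\in\R_+^{\mc R_p}:\ \sum_r z^p_r=v_p\Big\},
\]
and the link flow induced by $z$ is $f=Az:=\sum_pA^pz^p$.

Population $p$ has a non-decreasing $\mc C^1$ delay function $\tau_e^p:\R_+\to\R_+$ on each link $e$, and we put $\tau^p(f)=(\tau_e^p(f_e))_{e}$. The delays are \emph{piecewise smooth} if each of them is moreover $\mc C^\infty$ outside a finite set of breakpoints. Polynomials, $\mc C^1$ splines and real powers with exponent at least one all qualify.

Link $e$ carries a constant toll $\omega_e\in\R$, the same for all users. As in \cite{cole} and \cite[Remark 3]{cct}, population $p$ has a toll sensitivity $\alpha_p>0$, so that the cost of route $r$ is
\[
c^p_r(f)=a_r^\top\big(\tau^p(f)+\alpha_p\omega\big).
\]
The choice $\alpha_p=1$ for all $p$ is allowed, and $\omega=0$ gives the untolled game.

\begin{definition}[Wardrop equilibrium]
A flow $z\in\mc Z$ is a Wardrop equilibrium if $z^p_r>0$ only when $r$ minimizes $c^p_r(Az)$ over $\mc R_p$. It is \emph{strict} if this minimizer is unique for every $p$.
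\end{definition}

The set $\mc Z^*$ of Wardrop equilibria is non-empty and compact. We call the elements of $A\mc Z^*$ \emph{equilibrium link flows}.

\subsection{Logit dynamics}
For a noise level $\eta>0$, the logit dynamics on $\mc Z$ is
\begin{equation}\label{eq:logit}
\dot z=G(Az,\eta)-z,\quad
G^p_r(f,\eta)=\frac{v_p\,e^{-c_r^p(f)/\eta}}{\sum_{s\in\mc R_p}e^{-c^p_s(f)/\eta}}.
\end{equation}
Let $\Omega_\eta$ be its set of fixed points. The set $\Omega_0$ of \emph{limit equilibria} consists of the limits of sequences $z_n\in\Omega_{\eta_n}$ with $\eta_n\to0^+$. By \cite[Theorem 1]{cct}, $\Omega_0\subseteq\mc Z^*$.

A fixed point is \emph{hyperbolic} if the Jacobian of \eqref{eq:logit} there has no eigenvalue on the imaginary axis. Its \emph{unstable dimension} is the number of eigenvalues with positive real part. A hyperbolic fixed point is asymptotically stable exactly when its unstable dimension is zero.

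\begin{example}\label{ex:swap}
Two populations of unit throughput share two parallel links, with $\tau^p_e(f_e)=\alpha_pf_e$. Whenever $|\omega_1-\omega_2|<2$, the equilibria are the flows with $f_1+\omega_1=f_2+\omega_2$. They form a segment, along which the populations exchange links. Thus, on an open set of tolls, no equilibrium is strict or isolated, and even the link flows of each population are undetermined.
\end{example}

\section{Main results}\label{sec:results}
Two objects describe the dynamics at small noise. Selection is governed by the strictly concave weighted entropy
\[
\Ent(z)=-\sum_p\frac1{\alpha_p}\sum_{r\in\mc R_p}z_r^p\log z_r^p .
\]
Stability is governed by the $|\mc E|\times|\mc E|$ matrix
\[
K(z)=\sum_p\Sigma_p(z)D_p(Az),
\]
where $D_p(f)=\diag\big((\tau_e^p)'(f_e)\big)$ and
\[
\Sigma_p(z)=A^p\big(\diag(z^p)-z^p(z^p)^\top/v_p\big)(A^p)^\top .
\]
Thus $\Sigma_p(z)/v_p$ is the covariance matrix of $a_r$ when $r$ has law $z^p/v_p$. We let $k(z)$ be the number of eigenvalues of $K(z)$ with negative real part.

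Given an equilibrium link flow $f^*$, let $S_p$ be the set of optimal routes of population $p$ at $f^*$, and put
\begin{equation}\label{eq:W}
T_p=\Span\{a_r-a_s:r,s\in S_p\},\quad W=\sum_pT_p .
\end{equation}
The equilibria inducing $f^*$ form the polytope $\mc C(f^*)$ of flows $z$ that use only routes in the sets $S_p$ and satisfy $Az=f^*$.

\begin{definition}[Regularity]\label{def:regular}
An equilibrium link flow $f^*$ is \emph{regular} if
\begin{enumerate}
\item[(a)] some $z\in\mc C(f^*)$ has $z_r^p>0$ for all $p$ and $r\in S_p$;
\item[(b)] there is an invertible linear map $H:W\to W$ such that, for all $p$, $g\in T_p$ and $h\in W$,
\[
g^\top D_p(f^*)h=\alpha_p\,g^\top Hh .
\]
\end{enumerate}
\end{definition}

Condition (b) says that, to first order, a displacement $h\in W$ affects the comparison between optimal routes as the common toll $Hh$ would. The map $H$ need not be symmetric or definite. Our first result holds for every toll vector.

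\begin{theorem}\label{thm:local}
Let $f^*$ be a regular equilibrium link flow, and let $\hat z$ be the maximizer of $\Ent$ on $\mc C(f^*)$. Then:
\begin{enumerate}
\item[(i)] $f^*$ is isolated in $A\mc Z^*$, the polytope $\mc C(f^*)$ is a connected component of $\mc Z^*$, and $\mc C(f^*)\cap\Omega_0=\{\hat z\}$;
\item[(ii)] some neighborhood of $\mc C(f^*)$ contains exactly one fixed point $z_\eta$ for every small $\eta>0$, and
\[
\lim_{\eta\to0^+}z_\eta=\hat z,\qquad Az_\eta=f^*+O(\eta);
\]
\item[(iii)] if $k(\hat z)>0$, then $z_\eta$ is unstable for small $\eta$. If $K(\hat z)$ has no non-zero eigenvalue on the imaginary axis, then $z_\eta$ is hyperbolic with unstable dimension $k(\hat z)$ for small $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

A strict equilibrium has $W=\{0\}$ and $K=0$, so \cite[Theorem 1(iii)]{cct} is the zero-dimensional case of Theorem \ref{thm:local}.

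\begin{example}
Consider the game of Konishi \cite{konishi} that is simulated in \cite{cct}. Three populations with $v=(1.2,1,1)$ share the routes $r_1=(e_1,e_2)$, $r_2=(e_1,e_3)$, $r_3=(e_4,e_5)$ and $r_4=(e_4,e_6)$. At flow $x$, all delays on $e_1$ and $e_4$ equal $19+x$, and the others are
\[
\begin{array}{c|cccc}
p&e_2&e_3&e_5&e_6\\\hline
1&19+x&100&100&19+x\\
2&20x&100&21+x&100\\
3&100&21+x&100&20x
\end{array}
\]
Take $\omega=0$ and $\alpha_p=1$. The equilibrium $z^1=(\frac35,0,0,\frac35)$, $z^2=(\frac{10}{21},0,\frac{11}{21},0)$, $z^3=(0,\frac{11}{21},0,\frac{10}{21})$ uses all optimal routes. The spaces $T_p$ are spanned by the independent vectors $h_1=a_{r_1}-a_{r_4}$, $h_2=a_{r_1}-a_{r_3}$ and $h_3=a_{r_4}-a_{r_2}$, and
\[
\big(h_p^\top D_ph_q\big)_{p,q}=
\begin{pmatrix}4&3&-3\\22&23&-2\\-22&-2&23\end{pmatrix}
\]
has determinant $-672$. Hence $Az$ is regular and $\mc C(Az)=\{z\}$. In the basis $(h_p)$, the restriction of $K(z)$ to $W$ is this matrix with its rows multiplied by positive numbers, so it has a negative eigenvalue. Thus $z$ is a limit of unstable fixed points, as observed numerically in \cite{cct}.
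\end{example}

The next theorem is our main result. It assumes nothing about the equilibria or the topology.

\begin{theorem}\label{thm:generic}
Fix a heterogeneous routing game and sensitivities $\alpha_p>0$. For almost every $\omega\in\R^{\mc E}$:
\begin{enumerate}
\item[(i)] every equilibrium link flow is regular, and $\mc Z^*$ is the union of an odd number of disjoint polytopes $\mc C_1,\dots,\mc C_N$, one for each equilibrium link flow;
\item[(ii)] if $\hat z_j$ is the maximizer of $\Ent$ on $\mc C_j$, then
\[
\Omega_0=\{\hat z_1,\dots,\hat z_N\}.
\]
For small $\eta$ there are exactly $N$ fixed points $z_{j,\eta}$, with $z_{j,\eta}\to\hat z_j$, and at least $(N-1)/2$ of them are unstable;
\item[(iii)] if the delays are piecewise smooth, then for small $\eta$ each $z_{j,\eta}$ is hyperbolic with unstable dimension $k(\hat z_j)$. In particular, it is asymptotically stable if and only if no eigenvalue of $K(\hat z_j)$ has negative real part.
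\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

In every game, therefore, there are arbitrarily small positive tolls under which the conjecture of \cite{cct} holds.

\begin{remark}
The use of Sard's theorem to obtain generic regularity and oddness follows Harsanyi \cite{harsanyi}; see \cite{mp} for logit equilibria of generic finite games. There the payoffs of different players are perturbed independently, and the equilibria become isolated. Common tolls cannot achieve this, as Example \ref{ex:swap} shows. For instance, two populations with the same delays and sensitivity keep the same link costs under every toll. Our proof leaves these degeneracies in place and shows that, for almost every toll, the functions expressing them vanish together with their derivatives. The same argument handles imaginary eigenvalues, which is why (iii) has no undecided case.
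\end{remark}

\begin{remark}
For homogeneous users, selection of the maximum entropy route flow is classical and follows from Fisk's convex program \cite{fisk}; see \cite{li} for an account. The spectrum of the logit map is then real \cite{bagchi}. Theorem \ref{thm:generic} shows that entropy maximization survives, component by component, without a potential. Linearizing perturbed best response dynamics through the product of a positive definite matrix and the payoff Jacobian is an idea of Hopkins \cite{hopkins}.
\end{remark}

The last result shows that the null set in Theorem \ref{thm:generic} cannot be removed.

\begin{theorem}\label{thm:counter}
There are untolled heterogeneous routing games on acyclic networks with each of the following properties.
\begin{enumerate}
\item[(i)] The delays are affine, and some isolated Wardrop equilibrium is not a limit equilibrium.
\item[(ii)] The delays are affine, $\mc Z^*$ is a segment, and $|\Omega_0|=3$.
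\item[(iii)] The delays are $\mc C^1$, $\mc Z^*$ is an affinely parametrized segment $\{z(s):|s|\le1\}$, and $\Omega_0=\{z(s):s\in\mc Y\}$, where $\mc Y\subset(0,1)$ is any prescribed non-empty compact set.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

Parts (i) and (ii) refute the existence and the uniqueness halves of the conjecture. Part (iii) shows that, under the assumptions of \cite{cct} alone, $\Omega_0$ can be an interval or a Cantor set.

\section{Conclusions and future research}\label{sec:conclusion}
For almost every common toll, each component of Wardrop equilibria contains exactly one limit equilibrium, its weighted entropy maximizer. If the delays are piecewise smooth, then for almost every toll the spectrum of $K$ decides its stability. At exceptional tolls a component may contain no limit equilibrium or many.

Some questions remain. A prescribed toll, such as $\omega=0$, may be exceptional, and then we describe only the regular components. We do not know whether Theorem \ref{thm:generic}(iii) holds for all $\mc C^1$ delays. Finally, our stability results are local, and it would be useful to know when the basins of attraction do not shrink as the noise vanishes.

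\appendices

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
Extend the delays to $\mc C^1$ functions on $\R$. We begin with constructions that apply to any family $S=(S_p)$ of non-empty sets $S_p\subseteq\mc R_p$.

Define $T_p$ and $W$ by \eqref{eq:W}, with orthogonal projections $\Pi_p$ and $\Pi$. Let $\mc Z_S$ be the set of flows supported in $S$, and let $\Phi=A\mc Z_S$. The affine hull of $\Phi$ is a translate of $W$, and $\ri\Phi=A(\ri\mc Z_S)$. For $z\in\mc Z_S$ the range of $\Sigma_p(z)$ lies in $T_p$, with equality if $z\in\ri\mc Z_S$. In the latter case
\[
\Sigma(z):=\sum_p\alpha_p\Sigma_p(z)
\]
is positive definite on $W$.

Let $T=\prod_pT_p$, and define $\iota:W\to T$ and $\phi:\R^{\mc E}\to T$ by
\[
\iota y=(\Pi_py)_p,\qquad \phi^p(f)=\Pi_p\big(\tau^p(f)/\alpha_p+\omega\big).
\]
The map $\iota$ is injective, since the $T_p$ span $W$. Moreover, $\phi^p(f)=0$ exactly when all routes in $S_p$ have the same cost at $f$. For $y\in T$, define $\zeta(y)\in\ri\mc Z_S$ by
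\[
\zeta_r^p(y)=\frac{v_p\exp(-\alpha_pa_r^\top y^p)}{\sum_{s\in S_p}\exp(-\alpha_pa_s^\top y^p)},\qquad r\in S_p .
\]
By the first-order conditions, $\zeta(y)$ is the minimizer of
\begin{equation}\label{eq:gibbs}
\sum_p(y^p)^\top A^pz^p-\Ent(z)\quad\text{over }z\in\mc Z_S .
\end{equation}

The following is a standard fact on exponential families.

\begin{lemma}\label{lem:exp}
The map $\Gamma(y)=A\zeta(\iota y)$ is a $\mc C^\infty$ diffeomorphism of $W$ onto $\ri\Phi$, with derivative $-\Sigma(\zeta(\iota y))$. The flow $\zeta(\iota y)$ maximizes $\Ent$ on $\{z\in\mc Z_S:Az=\Gamma(y)\}$.
\end{lemma}
\begin{proof}
In the formula for $\zeta(\iota y)$ we may replace $\Pi_py$ by $y$, and differentiation gives the stated derivative. For $f\in\ri\Phi$, consider on $W$ the function
\[
L(y)=f^\top y+\sum_p\frac{v_p}{\alpha_p}\log\sum_{r\in S_p}e^{-\alpha_pa_r^\top y}.
\]
Its gradient is $f-\Gamma(y)\in W$, and its Hessian is positive definite. Also $L(y)\ge\max_{g\in\Phi}(f-g)^\top y\ge\rho\|y\|$ for some $\rho>0$. So $L$ has exactly one critical point. Hence $\Gamma$ is bijective, and the inverse function theorem applies. The last claim follows from \eqref{eq:gibbs} at $\iota y$, whose linear term equals $y^\top Az$ plus a constant on $\mc Z_S$.
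\end{proof}

Now let $S$ be the family of optimal routes at $f^*$. Then $\phi(f^*)=0$, and Definition \ref{def:regular} reads
\begin{equation}\label{eq:reg}
f^*\in\ri\Phi,\qquad \dd\phi(f^*)h=\iota Hh\quad\forall h\in W,
\end{equation}
with $H$ invertible. By Lemma \ref{lem:exp}, $\hat z=\zeta(\iota y^*)$ with $y^*=\Gamma^{-1}(f^*)$.

On a small closed ball $U$ around $f^*$, every route outside $S_p$ costs at least some $\gamma>0$ more than every route in $S_p$. Since $\zeta(\phi(f)/\eta)$ is the logit response restricted to $S$,
\begin{equation}\label{eq:rest}
G(f,\eta)=\zeta\big(\phi(f)/\eta\big)+R(f,\eta),
\end{equation}
where $R$ and its derivative in $f$ are $O(\eta^{-1}e^{-\gamma/\eta})$, hence $O(\eta^\infty)$, uniformly on $U$.

\emph{Step 1: an a priori bound.}
Let $\eta_n\ge0$ tend to zero. Let $z_n\in\Omega_{\eta_n}$ if $\eta_n>0$, and $z_n\in\mc Z^*$ if $\eta_n=0$. Suppose that $f_n=Az_n\to f^*$. Put $\bar z_n=\zeta(\phi(f_n)/\eta_n)$ in the first case and $\bar z_n=z_n$ in the second. For large $n$ we have $\bar z_n\in\mc Z_S$ and $z_n-\bar z_n=O(\eta_n^2)$. Thus $h_n=A\bar z_n-f^*$ lies in $W$ and tends to zero, and \eqref{eq:reg} gives
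\begin{equation}\label{eq:taylor}
\phi(f_n)=\iota Hh_n+o(\|h_n\|)+O(\eta_n^2).
\end{equation}
There is a constant $C$ such that
\[
\sum_p\phi^p(f_n)^\top A^p(\bar z_n^p-z^p)\le C\eta_n\quad\forall z\in\mc Z_S .
\]
For $\eta_n>0$ this follows from \eqref{eq:gibbs}, because $\Ent$ is bounded. For $\eta_n=0$ it follows from the Wardrop condition. Since $A^p(\bar z_n^p-z^p)\in T_p$, substituting \eqref{eq:taylor} yields, uniformly in $g\in\Phi$,
\[
(Hh_n)^\top(A\bar z_n-g)\le O(\eta_n)+o(\|h_n\|).
\]
As $f^*\in\ri\Phi$, for large $n$ the vectors $A\bar z_n-g$ cover a ball of $W$ of fixed radius $\rho>0$ centered at zero. Therefore $\rho\|Hh_n\|\le O(\eta_n)+o(\|h_n\|)$. Since $H$ is invertible, $h_n=O(\eta_n)$.

Taking all $\eta_n=0$ shows that $f^*$ is isolated in $A\mc Z^*$. The convex set $\mc C(f^*)$ is thus open and closed in $\mc Z^*$, so it is a component. Shrink $U$ so that it contains no other equilibrium link flow.

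\emph{Step 2: the limit.}
Let $z_n\in\Omega_{\eta_n}$ with $\eta_n\to0^+$ and $f_n\in U$. Since $\Omega_0\subseteq\mc Z^*$, we have $f_n\to f^*$. By Step 1, $h_n/\eta_n$ is bounded. Along a subsequence on which it converges to some $u\in W$, \eqref{eq:rest} and \eqref{eq:taylor} give $z_n\to\zeta(\iota Hu)$. Hence $\Gamma(Hu)=f^*$, that is, $u=u^*:=H^{-1}y^*$. Consequently, for the whole sequence,
\begin{equation}\label{eq:limit}
z_n\to\hat z,\qquad (f_n-f^*)/\eta_n\to u^* .
\end{equation}

\emph{Step 3: existence and uniqueness.}
Fixed points correspond bijectively, through $z=G(f,\eta)$, to solutions of $f=AG(f,\eta)$. Write $f=f^*+\eta(u+w)$ with $u\in W$ and $w\in W^\perp$. Since $A\zeta(\cdot)-f^*$ takes values in $W$, the equation is equivalent to
\begin{align*}
A\zeta\big(\phi(f)/\eta\big)-f^*-\eta u+\Pi AR(f,\eta)&=0,\\
w-\eta^{-1}(I-\Pi)AR(f,\eta)&=0 .
\end{align*}
As $\eta\to0^+$, the left-hand side converges in $\mc C^1$, on bounded sets of $(u,w)$, to the map
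\[
(u,w)\mapsto\Big(A\zeta\big(\dd\phi(f^*)(u+w)\big)-f^*,\ w\Big).
\]
This map vanishes at $(u^*,0)$. Its derivative there is block triangular, with invertible diagonal blocks $-\Sigma(\hat z)H$ and $I$. By the implicit function theorem with a continuous parameter, for small $\eta$ the system has exactly one solution in a fixed small ball around $(u^*,0)$. By \eqref{eq:limit}, for small $\eta$ every fixed point with link flow in $U$ corresponds to a point of that ball. This proves (i) and (ii).

\emph{Step 4: the spectrum.}
Write $f_\eta=Az_\eta$ and $\bar z_\eta=\zeta(\phi(f_\eta)/\eta)$. Let $B$ be the derivative of $G(\cdot,\eta)$ at $f_\eta$. The Jacobian of \eqref{eq:logit} at $z_\eta$ is $J_\eta=BA-I$, and direct differentiation gives $AB=-K(z_\eta)/\eta$. The matrices $AB$ and $BA$ have the same non-zero eigenvalues, and $B$ maps into the tangent space of $\mc Z$. So the eigenvalues of $J_\eta$ on that space, other than $-1$, are the numbers $-1-\mu/\eta$ with $\mu$ a non-zero eigenvalue of $K(z_\eta)$.

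By \eqref{eq:rest}, $K(z_\eta)$ differs by $O(\eta^\infty)$ from $\sum_p\Sigma_p(\bar z_\eta)D_p(f_\eta)$. The latter matrix has range in $W$. Its eigenvalues are therefore zeros together with those of its restriction $M_\eta$ to $W$. Likewise, the non-zero eigenvalues of $K(\hat z)$ are those of its restriction $M$ to $W$. By Definition \ref{def:regular}(b),
\[
M_\eta\to M=\Sigma(\hat z)H,
\]
which is invertible.

We use the following bound \cite[Theorem VIII.1.5]{bhatia}: the eigenvalues of two $n\times n$ matrices $X,Y$ can be matched within distance
\begin{equation}\label{eq:holder}
4(\|X\|+\|Y\|)^{1-1/n}\|X-Y\|^{1/n}.
\end{equation}
For bounded matrices, an $O(\eta^\infty)$ perturbation thus moves the eigenvalues by $O(\eta^\infty)$. Hence $\dim W$ eigenvalues of $J_\eta$ are
\begin{equation}\label{eq:spec}
-1-\mu/\eta+o(1),\quad \mu\text{ an eigenvalue of }M_\eta,
\end{equation}
and all the others are $-1+o(1)$. If $\mu$ tends to an eigenvalue of $M$ with negative (positive) real part, the real part of \eqref{eq:spec} tends to $+\infty$ (respectively $-\infty$). This proves (iii). It also shows that
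\begin{equation}\label{eq:det}
\eta^{\dim W}\det(-J_\eta)\to\det M\ne0,
\end{equation}
where $\det M=1$ if $W=\{0\}$.

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}
We need a known property of zero sets.

\begin{lemma}\label{lem:flat}
Let $g$ be a $\mc C^m$ map on an open subset of a Euclidean space, $1\le m\le\infty$. At almost every zero of $g$, all its partial derivatives of order at most $m$ vanish.
\end{lemma}
\begin{proof}
At a zero where this fails, some component of $g$, or one of its partial derivatives of order less than $m$, vanishes and has non-zero gradient. For each of these countably many functions, such points form a $\mc C^1$ hypersurface, which is null.
\end{proof}

\emph{(i)--(ii)}
Fix a family $S$, with the notation of Appendix \ref{app:local}. Decompose orthogonally in $T$
\[
\big(\Pi_p\tau^p(f)/\alpha_p\big)_p=\iota\psi(f)+\chi(f),
\]
with $\psi(f)\in W$ and $\chi(f)\perp\iota W$. The maps $\psi$ and $\chi$ are $\mc C^1$ and do not depend on $\omega$. Since $\Pi_p\Pi=\Pi_p$,
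\begin{equation}\label{eq:split}
\phi(f)=\iota\big(\psi(f)+\Pi\omega\big)+\chi(f).
\end{equation}
Hence every equilibrium link flow $f^*$ whose family of optimal routes is $S$ satisfies
\begin{equation}\label{eq:nec}
f^*\in\Phi,\qquad \psi(f^*)=-\Pi\omega,\qquad\chi(f^*)=0 .
\end{equation}

If $W=\{0\}$, such a flow is regular and $K(\hat z)=0$, so Theorem \ref{thm:local} gives all that we need for it. Suppose that $\dim W\ge1$, and consider three subsets of $\Phi$:
\begin{align*}
\mc B_1&=\Phi\setminus\ri\Phi,\\
\mc B_2&=\{f:\chi(f)=0,\ \dd\chi(f)|_W\ne0\},\\
\mc B_3&=\{f:\dd\psi(f)|_W\text{ is singular}\}.
\end{align*}
The set $\mc B_1$ is null in the affine hull of $\Phi$, and so is $\mc B_2$ by Lemma \ref{lem:flat}. On this hull, $\psi$ is a $\mc C^1$ map between spaces of equal dimension. It therefore maps null sets to null sets, and $\psi(\mc B_3)$ is null by Sard's theorem. By Fubini's theorem,
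\begin{equation}\label{eq:bad}
\{\omega\in\R^{\mc E}:-\Pi\omega\in\psi(\mc B_1\cup\mc B_2\cup\mc B_3)\}
\end{equation}
is null. Take $\omega$ outside these sets for all the finitely many families $S$. By \eqref{eq:split} and \eqref{eq:nec}, every equilibrium link flow satisfies \eqref{eq:reg} with the invertible map $H=\dd\psi(f^*)|_W$, so it is regular.

By Theorem \ref{thm:local}(i), the compact set $A\mc Z^*$ is finite, say with $N$ points. Since $\Omega_0\subseteq\mc Z^*$, for small $\eta$ all fixed points lie in the $N$ neighborhoods given by Theorem \ref{thm:local}(ii). This yields the descriptions of $\mc Z^*$, $\Omega_\eta$ and $\Omega_0$.

The map $z\mapsto G(Az,\eta)$ sends $\mc Z$ into $\ri\mc Z$. The linear homotopy to a constant map shows that $z\mapsto z-G(Az,\eta)$ has Brouwer degree one on $\ri\mc Z$. By \eqref{eq:det}, the signs of $\det M$ over the $N$ components sum to one. So $N$ is odd, and exactly $(N-1)/2$ components have $\det M<0$. For each of them $M$ has a negative eigenvalue, and the fixed point is unstable by Theorem \ref{thm:local}(iii).

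\emph{(iii)}
Fix $S$ with $\dim W\ge1$. For $f\in\ri\Phi$, define
\[
\hat z(f)=\zeta\big(\iota\Gamma^{-1}(f)\big),\qquad
\widehat M(f)=K(\hat z(f))|_W .
\]
These maps do not depend on $\omega$. Call a link $e$ \emph{free} if $f_e$ is not constant on $\Phi$. Vectors of $W$ vanish on the other links, so $D_p(f)|_W$ involves only free links. Let $\mc O$ be the set of $f\in\ri\Phi$ such that, on every free link, $f_e$ is not a breakpoint of any delay. This set is relatively open and has full measure in $\Phi$. The restrictions of $\chi$ and $\widehat M$ to $\mc O$ are $\mc C^\infty$.

Let $\mc M_k$ be the set of linear maps of $W$ with exactly $k$ eigenvalues of negative real part. We claim that there is a null set $\mc B_4\subseteq\Phi$, independent of $\omega$ and containing $\Phi\setminus\mc O$, with the following property. If $f^*\in\Phi\setminus\mc B_4$, $\chi(f^*)=0$ and $\widehat M(f^*)\in\mc M_k$, then for every $m$, as $f\to f^*$ in $\Phi$,
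\begin{equation}\label{eq:flat}
\|\chi(f)\|+\dist\big(\widehat M(f),\mc M_k\big)=O(\|f-f^*\|^m).
\end{equation}

For the first term, this follows from Lemma \ref{lem:flat} and Taylor's formula. For the second, note that $\mc M_k$ is semialgebraic, and hence a finite union of embedded $\mc C^\infty$ submanifolds \cite[Proposition 2.9.10]{bcr}. Cover each of them by countably many open sets $V$ in which it is the zero set of a smooth submersion $\sigma$. Near each zero of $\sigma$, the distance from $X$ to the submanifold is $O(\|\sigma(X)\|)$. Apply Lemma \ref{lem:flat} to $\sigma\circ\widehat M$ on $\mc O\cap\widehat M^{-1}(V)$, and add the countably many resulting null sets to $\mc B_4$. Taylor's formula then proves the claim.

Include $\mc B_4$ in the union in \eqref{eq:bad}. The set of excluded tolls remains null. Take $\omega$ outside it, and let $f^*$ be an equilibrium link flow whose family of optimal routes is $S$. By \eqref{eq:nec}, the estimate \eqref{eq:flat} holds at $f^*$, with $\widehat M(f^*)=M$ and $k=k(\hat z)$.

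Put $\bar f_\eta=A\bar z_\eta\in\Phi$. By \eqref{eq:rest} and Theorem \ref{thm:local}(ii),
\[
\bar f_\eta=f_\eta+O(\eta^\infty),\qquad \bar f_\eta=f^*+O(\eta).
\]
Thus $\chi(\bar f_\eta)=O(\eta^\infty)$ by \eqref{eq:flat}. Let $y_\eta=(\psi(\bar f_\eta)+\Pi\omega)/\eta$, which tends to $Hu^*=y^*$ by \eqref{eq:limit}. Since $\phi$ is locally Lipschitz, \eqref{eq:split} gives $\phi(f_\eta)/\eta=\iota y_\eta+O(\eta^\infty)$. Therefore
\[
\bar z_\eta=\zeta(\iota y_\eta)+O(\eta^\infty),\qquad
\bar f_\eta=\Gamma(y_\eta)+O(\eta^\infty).
\]
Smoothness of $\Gamma^{-1}$ near $f^*$ now gives $\bar z_\eta=\hat z(\bar f_\eta)+O(\eta^\infty)$. The delays of the free links are smooth near $f^*$, so also $D_p(f_\eta)|_W=D_p(\bar f_\eta)|_W+O(\eta^\infty)$. Hence $M_\eta=\widehat M(\bar f_\eta)+O(\eta^\infty)$. By \eqref{eq:flat}, there are maps $X_\eta\in\mc M_k$ with
\[
M_\eta=X_\eta+O(\eta^\infty).
\]

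By \eqref{eq:holder}, formula \eqref{eq:spec} remains true with $X_\eta$ in place of $M_\eta$. Since $X_\eta\to M$, there are $k$ eigenvalues of $X_\eta$ that tend to those of $M$ in the open left half-plane. They produce eigenvalues of $J_\eta$ whose real parts tend to $+\infty$. Since $X_\eta\in\mc M_k$, all its other eigenvalues have non-negative real part. They produce eigenvalues of $J_\eta$ with real part at most $-1+o(1)$. The remaining eigenvalues of $J_\eta$ are $-1+o(1)$. So, for small $\eta$, the fixed point $z_\eta$ is hyperbolic with unstable dimension $k$.

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
All three games use the following network with $n$ populations. It contains a highway link and, disjoint from it, a directed path with links $b_0,\dots,b_n$. Each population $p\in\{1,\dots,n\}$ has its own origin and destination and four private links. Two of them lead from its origin to the tails of the highway and of $b_{p-1}$. The other two lead from the heads of the highway and of $b_p$ to its destination. The network is acyclic, and $p$ has exactly two routes: the highway route, and the local route through $b_{p-1}$ and $b_p$.

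Write $v_p=2m_p$, and let $m_p+u_p$ be the flow of $p$ on its local route, with $|u_p|\le m_p$. Up to additive constants, the flow is $u_p$ on the private links of that route, $u_p+u_{p+1}$ on $b_p$ for $1\le p<n$, and $-\sum_qu_q$ on the highway. Let $\Delta_p$ be the local cost of $p$ minus its highway cost. By choosing the delays of $p$, we can make $\Delta_p$ any sum of non-decreasing $\mc C^1$ functions of
\[
u_p,\qquad u_{p-1}+u_p,\qquad u_p+u_{p+1},\qquad \sum_qu_q ,
\]
where $u_0=u_{n+1}=0$. Indeed, each delay can be shifted to be non-negative, and the additive constant in $\Delta_p$ can then be corrected on a private link of one of the two routes. Affine summands give affine delays.

The Wardrop conditions require $u_p=-m_p$ if $\Delta_p>0$, and $u_p=m_p$ if $\Delta_p<0$. With $\ell(s)=\log\frac{1+s}{1-s}$, the fixed points are the solutions of
\begin{equation}\label{eq:binary}
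\Delta_p(u)+\eta\,\ell(u_p/m_p)=0,\qquad p=1,\dots,n .
\end{equation}

\emph{(i)}
Take $n=3$, $m=(1,1,1)$, and
\begin{gather*}
\Delta_1=u_1+u_2,\qquad \Delta_3=u_2+u_3,\\
\Delta_2=u_1+u_2+u_3-1 .
\end{gather*}
The Wardrop conditions of populations 1 and 3 force $u_1=u_3=-u_2$, and then $\Delta_2=-u_2-1$. The only equilibria are therefore $(1,-1,1)$ and $(-1,1,-1)$. Suppose that a fixed point has $u_1>0$. By \eqref{eq:binary}, $\Delta_1<0$. Then $\Delta_2=\Delta_1+u_3-1<0$, so $u_2>0$. This gives $\Delta_1>0$, a contradiction. Hence $(1,-1,1)$ is not a limit equilibrium.

\emph{(ii)}
Take $n=4$, $m=(1,1,1,2)$, and
\begin{gather*}
\Delta_1=u_1+u_2,\qquad \Delta_2=u_1+u_2+u_3+u_4,\\
\Delta_3=u_2+u_3,\qquad \Delta_4=(u_3+u_4)/6 .
\end{gather*}
The Wardrop conditions force $\Delta_1=\Delta_3=\Delta_4=0$. Since $\Delta_2=\Delta_1+6\Delta_4$, the equilibria are the points $(-s,s,-s,s)$ with $|s|\le1$. By the same identity, for $\eta>0$ the second equation in \eqref{eq:binary} can be replaced by
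\begin{equation}\label{eq:select}
\ell(u_2)-\ell(u_1)-6\,\ell(u_4/2)=0 .
\end{equation}
The left-hand side diverges as $u$ approaches an endpoint of the segment. So a limit equilibrium has $|s|<1$ and $\ell(s)=3\ell(s/2)$, that is,
\[
(1+s)(2-s)^3-(1-s)(2+s)^3=2s(5s^2-4)=0 .
\]
The three roots $0$ and $\pm2/\sqrt5$ are simple. They thus give nondegenerate solutions, at $\eta=0$, of the smooth system formed by \eqref{eq:select} and the equations \eqref{eq:binary} for $p=1,3,4$. By the implicit function theorem, each continues to a fixed point for small $\eta>0$. Hence $|\Omega_0|=3$.

\emph{(iii)}
Let $\lambda(s)=\ell((2-s)/4)$, which is positive and decreasing on $[-1,1]$. The function $q=\ell/\lambda$ is non-positive on $(-1,0]$, and positive and strictly increasing on $(0,1)$. Choose $0<a<b<1$ with $\mc Y\subset(a,b)$, and a point $s_0\in\mc Y$. Let $\vartheta:\R\to[0,1]$ be a smooth function that vanishes exactly on $\mc Y$ and equals one outside $(a,b)$. Define
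\[
\beta=(1-\vartheta)q+\vartheta\,q(s_0),
\]
with $\beta=q(s_0)$ outside $(a,b)$. Then $\beta$ is smooth and bounded on $\R$, and $\beta\ge\epsilon:=q(a)>0$. On $(-1,1)$, the difference $q-\beta=\vartheta\,(q-q(s_0))$ vanishes exactly on $\mc Y$.

Let $g$ be a primitive of $(\beta-\epsilon)/2$. Let $\kappa$ be a non-decreasing $\mc C^1$ function with $\kappa(0)=0$ and, for small $w\ne0$,
\[
\kappa(w)=\epsilon w+|w|^{3/2}\sin\log|w| .
\]
It exists because this expression has derivative $\epsilon+O(|w|^{1/2})$. Take $n=3$, $m=(4,1,4)$, and
\begin{gather*}
\Delta_1=u_1+u_2-2,\qquad\Delta_3=u_2+u_3-2,\\
\Delta_2=g(u_2)-g(4-u_1-u_2-u_3)+\kappa(u_1+u_2-2).
\end{gather*}
These functions have the required form, and
\[
\Delta_2=g(u_2)-g(u_2-\Delta_1-\Delta_3)+\kappa(\Delta_1).
\]
The Wardrop conditions force $\Delta_1=\Delta_3=0$, whence $\Delta_2=0$. So the equilibria are the points $(2-s,s,2-s)$ with $|s|\le1$.

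Given $u_2=s$, the first and third equations in \eqref{eq:binary} determine $u_1=u_3$ uniquely, by monotonicity. By the implicit function theorem, the common value $w=w(s,\eta)$ of $\Delta_1$ and $\Delta_3$ is continuous, and
\[
w=-\eta\lambda(s)+O(\eta^2)
\]
uniformly in $|s|\le1$. After division by $\eta$, the remaining equation reads $\Xi(s,\eta)=0$, where
\begin{align*}
\Xi(s,\eta)&=\ell(s)+\big(g(s)-g(s-2w)+\kappa(w)\big)/\eta\\
&=\ell(s)-\beta(s)\lambda(s)+\frac{|w|^{3/2}}{\eta}\sin\log|w|+O(\eta).
\end{align*}
The last two terms tend to zero uniformly in $s$. As $\beta\lambda$ is bounded, every limit equilibrium has $|s|<1$ and $q(s)=\beta(s)$, that is, $s\in\mc Y$.

Conversely, fix $s\in\mc Y$, so that the first two terms cancel. The factor $|w|^{3/2}/\eta$ is of exact order $\eta^{1/2}$, and so dominates the remainder. As $\eta\to0^+$, the function $\sin\log|w|$ takes each of the values $\pm1$ infinitely often. Hence the continuous function $\Xi(s,\cdot)$ has zeros accumulating at $\eta=0$. The corresponding fixed points converge to $(2-s,s,2-s)$, which is therefore a limit equilibrium.

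\end{document}
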